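# Dense cluster enumeration in weight tensors by plain backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract** A dense cluster of an n-way array consists of one non-empty index set per dimension such that the induced subarray has average weight at least a threshold θ > 0. Georgii, Tsuda and Schölkopf showed by reverse search that all dense clusters can be listed with polynomial delay. We give a simpler proof. After subtracting θ from every entry, we choose the index sets one dimension at a time. A sign test then tells exactly whether a partial choice can be completed, so ordinary backtracking meets no dead ends. With unit-cost arithmetic (including integer parts for sparse input), the delay and the total memory are linear in the input size, for arbitrary real weights and any number of dimensions. The argument needs the index sets to be chosen independently. For the variant with symmetry constraints, we add a short form of the known minimum degree argument.

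**Keywords** Tensor · Dense pattern enumeration · Backtracking · Polynomial delay

## 1 Introduction

Many datasets attach a weight to each combination of instances of several types. For example, a three-way array may record the activity of genes in different tissues under different treatments. One then looks for groups of genes, tissues and treatments whose combinations have high activity on average. There can be exponentially many such *dense clusters*. An enumeration method is therefore judged by its *delay*, the longest waiting time before the first output, between two outputs, or after the last one.

The main result of Georgii et al. (2011) is that all dense clusters of an n-way array can be listed with a delay of the order of the input size. Their proof assigns to each cluster a parent by deleting an instance of minimum degree, with a rule for ties. It shows that the parent is a cluster and is at least as dense. It then inverts the parent map by reverse search, bounds the cost of recognizing children, and uses an odd-even output schedule to turn this cost into a delay bound.

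In this paper, we prove the result without any of these steps. We subtract the threshold from all entries, so that a cluster is dense exactly if its sum is non-negative. Two elementary facts then suffice:

1. An array has a cluster with non-negative sum exactly if it has a non-negative entry.
2. The largest subset sum of a list of numbers is the sum of its positive members.

The first fact reduces the tensor problem to a problem about the rows of a matrix. The second gives an exact pruning rule for that problem.

Section 2 discusses earlier work. Section 3 treats the matrix problem, and Sect. 4 derives the theorem. Sections 5 and 6, on which the theorem does not depend, deal with limited work space and with symmetries. We conclude in Sect. 7. The two lemmas are proved in the appendix.

## 2 Related work

Reverse search is due to Avis and Fukuda (1996). Uno (2010) used it to list the dense subgraphs of a graph, and gave evidence that straightforward divide and conquer is unsuitable for that task. Uno and Arimura (2008) obtained polynomial delay for an average-density relaxation of frequent itemsets. Georgii et al. (2011) carried the minimum degree approach over to weighted tensors. Theirs is the simplest earlier proof of the tensor theorem that we know.

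Backtracking with an exact test for completions, often called the flashlight method, is classical (Read and Tarjan 1975). Capelli and Strozecki (2018, Proposition 4) describe its folklore application to formulas in disjunctive normal form, where counters yield linear delay. Our cost accounting follows that pattern. Section 5 borrows the merging of ordered lists from their Proposition 3.

The closest precedent for our pruning rule concerns the search for a submatrix of maximum sum. Branders et al. (2017, Eq. 5) bound each line of a matrix by its sum over the chosen positions plus its positive entries at the undecided positions. They also subtract a threshold from the data. Their bounds are our node labels. Added up, these bounds give only a relaxation of the optimization problem. Our observation is that their signs decide the completion problem exactly, and that the test can be repeated across the dimensions of a tensor.

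## 3 Backtracking on a matrix

Let $A$ be a real $p\times q$ matrix with rows $a_1,\dots,a_p$. For $S\subseteq\{1,\dots,p\}$, put $a_S=\sum_{v\in S}a_v$.

**Definition 1 (Viability)** A vector or array is *viable* if it has a non-negative entry.

To list the sets $S$ with viable $a_S$, we use the binary tree that decides for $v=1,\dots,p$ whether to take or to skip row $v$. Write $a_v=a_v^+-a_v^-$, where $a_v^{\pm}=\max(\pm a_v,0)$ entrywise. The node at which the first $v$ rows are decided and the set $S$ has been taken gets the label

$$b=a_S+\sum_{u>v}a_u^+. \tag{1}$$

Thus taking a row $u$ subtracts $a_u^-$ from the label, skipping it subtracts $a_u^+$, and the leaf $S$ has label $a_S$. We traverse the tree depth-first, turn back at every non-viable label, and report the viable leaves.

**Lemma 1** *The traversal reports each set $S$ with viable $a_S$ exactly once. Before the first report, between two reports, and after the last one, it crosses $O(1)$ edges on each level of the tree. Its delay and memory are $O(pq)$.*

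*Proof* See Appendix A. □

## 4 Multi-way dense cluster enumeration

### 4.1 Problem definition

Let $W$ be a real array indexed by $V_1\times\dots\times V_n$, where $n\ge1$ and $V_i=\{1,\dots,I_i\}$. A dimension with one instance offers no choice and can be dropped, so we assume $I_i\ge2$. We write $N=\prod_i I_i$ for the number of entries, $m$ for the number of non-zero entries, and $D=\sum_i I_i\le N$ for the number of instances.

**Definition 2 (Dense cluster)** A *cluster* is a tuple $U=(U_1,\dots,U_n)$ of non-empty sets $U_i\subseteq V_i$. It is *dense* if the average of $W$ over $U_1\times\dots\times U_n$ is at least $\theta$.

Arithmetic operations and comparisons have unit cost. For sparse input, we also take integer parts of quotients.

**Theorem 1** *For every real array $W$ and every $\theta>0$, the dense clusters can be listed, each exactly once, with delay and total memory*

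- *$O(N)$ if $W$ is given as a full array;*
- *$O(nm+D)$ if $W$ is given as a list of its non-zero entries.*

*The constants are absolute, and the delay includes all preprocessing.*

For comparison, the delay bounds of Georgii et al. (2011, Sect. 4.7) read $O(N)$ and $O(n^2m+D\sum_i|U_i|)$ in our notation, where $U$ is the current cluster. Theorem 1 implies both.

### 4.2 Enumeration algorithm

A cluster is dense exactly if its sum in the array $W-\theta$ is non-negative. For any array $A$,

$$A\text{ has a cluster with non-negative sum}\iff A\text{ is viable}, \tag{2}$$

because a single entry forms a cluster, and a non-empty sum of negative numbers is negative.

We regard an array $A$ on $V_i\times\dots\times V_n$ as a matrix with one row for each $v\in V_i$. Then $a_S$ is an array on $V_{i+1}\times\dots\times V_n$, and

$$\text{sum of }A\text{ over }(S,U_{i+1},\dots,U_n)=\text{sum of }a_S\text{ over }(U_{i+1},\dots,U_n). \tag{3}$$

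For $i=n$, the array $a_S$ is a single number, whose only cluster is the empty tuple. By (2) and (3), a non-empty set $S$ is the first component of a cluster with non-negative sum exactly if $a_S$ is viable. Lemma 1 lists these sets, which gives the following procedure.

**Algorithm 1** The initial call is List$(1,\,W-\theta)$.

```
List(i, A):
  if i > n then output (U_1, ..., U_n)
  else for each non-empty S with viable a_S (Lemma 1) do
         U_i := S
         List(i+1, a_S)
```

By (3) and downward induction on $i$, each call completes $(U_1,\dots,U_{i-1})$ exactly once by every cluster of $A$ with non-negative sum, and by no other. So the algorithm lists exactly the dense clusters, without repetition.

### 4.3 Complexity

Every call below the initial one receives a viable array, so by (2) it produces an output. During one waiting period, at most two calls are therefore active at depth $i$: the one that led to the previous output and the one that leads to the next. Each advances its traversal at most twice, since the only report it discards is the empty set. By Lemma 1, an advance costs $O(I_i\cdots I_n)$, and

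$$\sum_{i=1}^n I_i\cdots I_n\le N\left(1+\tfrac12+\tfrac14+\cdots\right)=2N .$$

Hence the delay is $O(N)$. The same sum bounds the memory, as only one call per depth exists at a time. This proves Theorem 1 for full arrays, in fact for every real $\theta$.

### 4.4 Implementation details for sparse input

For sparse input we run the same algorithm and store the labels differently. If $m=0$, there is no dense cluster, so let $m\ge1$.

Let $E_i$ be the set of suffixes $(k_i,\dots,k_n)$ of the non-zero positions of $W$, with $E_{n+1}$ consisting of the empty tuple. Then $|E_i|\le m$. One radix sort, from the last coordinate to the first, numbers each $E_i$, groups it by $k_i$, and links each member to its suffix in $E_{i+1}$. This takes $O(nm+D)$ time and memory.

A call at depth $i$ receives its array in the form $A=X-t$, where $X$ vanishes outside $E_i$ and $t>0$ is a scalar. Initially, $X=W$ and $t=\theta$. Let $x_u$ denote the rows of $X$. Instead of the label (1), we keep the single vector

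$$h=b+t|S|=\sum_{u\in S}x_u+\sum_{u>v}(x_u-t)^+ .$$

As $t>0$, this vector vanishes outside $E_{i+1}$. Making or undoing the decision on row $u$ changes it only where $x_u\ne0$. At a non-empty leaf, $a_S=h-t|S|$ has the form required for the next call.

It remains to test viability without scanning $h$. A node with $S=\emptyset$ is always viable. Give each column $c\in E_{i+1}$ the key $\lfloor h_c/t\rfloor$, clipped to the range $0,\dots,I_i$. A node with $S\neq\emptyset$ is viable exactly if some key is at least $|S|$. We maintain the number of columns with each key, and the number of columns with key at least $|S|$. These counters can be updated in constant time when one entry of $h$ changes or $|S|$ changes by one.

Crossing an edge for row $u$ now costs $O(1)$, plus $O(1)$ for each member of $E_i$ that begins with $u$. By Lemma 1, an advance at depth $i$ costs $O(m+I_i)$. This also bounds the initialization and the memory of a call. Summing over $i$ as in Sect. 4.3 gives $O(nm+D)$ and completes the proof of Theorem 1. □

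## 5 Extension to small work space

If $W$ is a read-only full array, $O(D)$ additional memory suffices for delay $O(nN)$. In this variant, a call stores only its current set $S$. The next viable leaf is the earliest, over all columns, of the next leaf that is viable for that column alone.

We therefore handle the columns one at a time. We recompute a column from $W$, compute its labels along the path to $S$, and resume the one-column traversal there (the first time, we start at the root). This takes $O(I_i)$ time per column apart from the recomputation, which costs $O(N)$ for all columns together. So an advance at depth $i$ needs $O(N)$ time and $O(I_i)$ memory, besides $O(n)$ shared loop indices. The count of advances in Sect. 4.3 gives the claim.

## 6 Symmetry adaptations

Georgii et al. (2011, Sect. 6) also consider a variant in which several dimensions share one index set. The sets can then no longer be chosen one after another, and Algorithm 1 does not apply. For completeness, we justify their reduction map directly. The idea is theirs and Uno's (2010), and we only condense the argument.

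Partition the dimensions into groups, where group $g$ consists of $s_g$ dimensions with a common instance set. A cluster selects for each group a set $U_g$ of at least $s_g$ instances. An *element* of the cluster is a choice of an $s_g$-subset from each $U_g$, and it carries a real weight. The density is the average weight of the elements. The *degree* of an instance is the total weight of the elements that contain it. If all $s_g=1$, this is the setting of Sect. 4.

**Lemma 2** *Let $U$ be a cluster with positive density and more than one element. Deleting an instance of minimum degree leaves a cluster of at least the same density.*

*Proof* See Appendix B. □

For $\theta>0$, with ties broken by index, this deletion arranges the dense clusters in a forest. Its roots are the single elements of weight at least $\theta$, and its depth is at most $D$. The children of a cluster are found by adding each instance in turn, testing the density, and testing whether the deletion removes that instance again. A depth-first traversal, which is the algorithm of Georgii et al., thus lists each dense cluster once with polynomial delay.

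## 7 Discussion

Density is not monotone under inclusion, which motivated the use of reverse search. When the dimensions are independent, however, the ordinary subset tree can be pruned exactly, provided that one dimension is finished before the next is begun. The whole proof for full arrays consists of Lemma 1, the observations (2) and (3), and a geometric sum.

Our bounds concern the worst case, and we make no claim about practical running times. The memory in Theorem 1 is a constant multiple of the input size, whereas reverse search keeps the input and $O(D)$ numbers per recursion level. The total is thus asymptotically no larger, but the part beyond the input can be larger. For full arrays, Sect. 5 removes this difference at the price of a factor $n$ in the delay.

## Appendix A: Proof of Lemma 1

The children of a node with label $b$ have the labels $b-a_u^-$ and $b-a_u^+$, where $u$ is the next row. Since $\min(a_u^-,a_u^+)=0$ entrywise,

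$$b=\max(b-a_u^-,\;b-a_u^+).$$

So an inner node is viable exactly if one of its children is, and hence exactly if it has a viable leaf below it. The traversal therefore reaches every viable leaf, and it reaches each one once.

Moreover, after entering a viable node, it makes a report before leaving that subtree. In each waiting period it thus ascends at most one path and descends at most one path, inspecting at most two children of each node on them. These are $O(1)$ edges per level. Computing and testing a label costs $O(q)$, the root label costs $O(pq)$, and only the labels on the current path are stored. □

## Appendix B: Proof of Lemma 2

Let $T>0$ be the total weight of $U$, and put $\lambda_g=s_g/|U_g|$. Each instance of $U_g$ lies in a fraction $\lambda_g$ of the elements, and the average degree in $U_g$ is $\lambda_gT$. An instance $v$ of minimum degree thus satisfies $\deg(v)\le\lambda_gT$ for every $g$.

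As $U$ has more than one element, some $\lambda_g$ is less than 1, so $\deg(v)<T$. Hence some element avoids $v$, and deleting $v$ leaves a cluster. If $v\in U_g$, this cluster keeps the fraction $1-\lambda_g$ of the elements and has weight $T-\deg(v)\ge(1-\lambda_g)T$. □
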